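\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\re}{\mathbb R}
\newcommand{\bL}{\mathbf L}
\newcommand{\Hs}{\mathbf H_s}

\begin{document}

\title[A short proof of asymmetric exact controllability]{A short proof of asymmetric local exact controllability for star networks of elastic strings, springs and masses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a star of nonlinear elastic strings in $\re^3$ whose inner ends carry point masses joined by springs. One outer end is clamped and the others are controlled. We give a short proof of the theorem of Leugering, Rodriguez and Wang on exact controllability near a stretched equilibrium, for data of class $C^5\times C^4$ on the clamped string and $C^2\times C^1$ on the others. The elastic potentials are taken of class $C^6$ and $C^3$, respectively, and the data satisfy the compatibility conditions that match their regularity. Some of these conditions are missing from the original statement; we show that they are necessary for a small solution to reach the equilibrium. The proof uses only the classical $C^1$ existence theorem for hyperbolic systems with local boundary conditions. It covers every control time of the original theorem, and the spring graph need not be connected: one spring at the mass of the clamped string suffices.
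\end{abstract}

\maketitle

\section{Introduction}

We consider $n\ge2$ nonlinear elastic strings arranged in a star. Each string has a point mass at its inner end, and the masses are joined by linear springs. The outer end of the first string is clamped, and the positions of the other outer ends are the controls. A wave reaches the first string only through two masses and a spring, and it gains three derivatives on the way. The space of controllable states is therefore asymmetric.

For a linear string with an interior mass, such an asymmetry was found by Hansen and Zuazua \cite{HZ}. Avdonin and Edward \cite{AE} treated several masses, for which compatibility conditions of high order appear. The gain of three derivatives for two linear strings joined by a spring is due to Leugering, Micu, Roven\c{t}a and Wang \cite{LMRW}.

For quasilinear equations, the method of solving sidewise, with $x$ as evolution variable, was developed by Cirin\`a \cite{C} and by Li, Rao and Yu \cite{LR,LY}. It was applied to networks of spatial strings in \cite{LS} and to strings with end masses in \cite{WLL17,WLL20}. The result we reprove is Theorem~2 of Leugering, Rodriguez and Wang \cite{LRW}, whose proof is the only one we know. It writes the junction conditions as boundary conditions that are nonlocal in time, and brings them into the framework of \cite{WLL17} by a series of implicit function arguments in function spaces. Forward, backward and sidewise mixed problems are then matched, with a nonlinear system to be solved at the junction. The $C^5$ regularity of the clamped string is asserted along the way, although the existence theorem invoked gives only $C^2$.

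We keep two features of that proof: auxiliary solutions through the two given states, and sidewise solving from the clamped end to the controlled ends. The argument is shortened by three observations.
\begin{enumerate}
\item In the variables stress and velocity, the junction conditions are linear. Crossing the junction takes one explicit formula.
\item The equations of the masses can be imposed at every point of the strings, as equations of characteristic speed zero. The junction conditions then become local, and they stay local when the first string is differentiated three times. Thus the classical $C^1$ theorem gives existence and the asymmetric regularity at once, and no nonlocal theory is needed.
\item The stress at the clamped end and the positions of $n-2$ masses can be prescribed freely, and their values in a time window determine the state at its centre. The control problem is then solved by a cut-off function, and the sidewise problems need no matching at their corners.
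\end{enumerate}
The third observation is the flatness viewpoint, which Mounier, Rudolph, Fliess and Rouchon \cite{MRFR} used for a linear string with an interior mass. Li, Rao and Wang \cite{LiRW} enlarge a system to make its boundary conditions local, in their case for conditions coupling the two ends of an interval. Stress--velocity variables, and differentiating an equation to obtain regularity, are standard.

\subsection{Organization and main results}
Section~\ref{sec:model} describes the model, and Section~\ref{sec:wp} solves it in the $t$ and $x$ directions. Section~\ref{sec:control} proves local exact controllability for compatible states near a stretched equilibrium (Theorem~\ref{thm:local}). It then deduces the global-local version for equilibria joined by a path of stretched equilibria (Theorem~\ref{thm:global}).

Two of our hypotheses are not written in \cite{LRW}. The first is the smoothness \eqref{smooth} of the potentials. The model in \cite{LRW} is introduced with $C^2$ potentials, but the proof there works with $C^1$ coefficients and with $C^5$ solutions on the first string, and \eqref{smooth} is the usual assumption for this. We claim nothing for rougher potentials. The second is compatibility up to order five on the first string (Definition~\ref{def:comp}). Section~\ref{sec:nec} shows that the theorem is false without it, in the class of small solutions used here and in \cite{LRW}.

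\subsection{Notation}
The letter $J$ denotes a compact time interval, and $\|\cdot\|$ is the Euclidean operator norm. We put
\[
k_1=4,\qquad k_i=1\quad(2\le i\le n).
\]
When we say that small data give a small object, we mean the following. For a fixed time interval, the object exists once the norm of the data is below a threshold, and its norm tends to zero with that of the data. The norms are those of the indicated $C^k$ spaces.

\section{Modeling of the network in stress and velocity}\label{sec:model}

String $i$ has length $L_i>0$, density $\rho_i>0$, end mass $m_i>0$ and position $R^i(x,t)\in\re^3$. Its potential $V^i$ is defined on an open interval of $(0,\infty)$ containing $1$, and
\begin{equation}\label{smooth}
V^i\in C^{k_i+2},\qquad (V^i)''>0,\qquad (V^i)'(1)=0.
\end{equation}
The stress is $G^i(R^i_x)$, where $G^i(p)=(V^i)'(|p|)\,p/|p|$. The springs have stiffness $\kappa>0$ and a symmetric adjacency matrix with entries $a_{ij}\in\{0,1\}$, $a_{ii}=0$. Their Laplacian is $(\bL y)^i=\sum_j a_{ij}(y^i-y^j)$. With gravity $-g\mathbf e$, the system is
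\begin{equation}\label{E}\tag{E}
\begin{cases}
\rho_iR^i_{tt}=[G^i(R^i_x)]_x-\rho_ig\mathbf e, & 0<x<L_i,\ 1\le i\le n,\\
m_iR^i_{tt}(0,t)=G^i(R^i_x(0,t))-\kappa(\bL R(0,t))^i, & 1\le i\le n,\\
R^1(L_1,t)=0,\qquad R^i(L_i,t)=U^i(t), & 2\le i\le n.
\end{cases}
\end{equation}
The \emph{state} at time $t$ is $(R,R_t)(\cdot,t)$, and the state space of \cite{LRW} is
\[
\Hs=\prod_{i=1}^n C^{k_i+1}([0,L_i];\re^3)\times C^{k_i}([0,L_i];\re^3).
\]
We fix a \emph{stretched equilibrium} $R^e$, that is, a time-independent solution with $|R^{e,i}_x|>1$ everywhere.

On the region $|p|>1$, the map $G^i$ has an inverse $H^i$ of class $C^{k_i+1}$. Indeed, it is injective there, and $DG^i(p)$ is symmetric with the positive eigenvalues $(V^i)''(|p|)$ on $\re p$ and $(V^i)'(|p|)/|p|$ on $p^\perp$. For $x\in[0,1]$ let $\sigma^i(x)=G^i(R^{e,i}_x(L_ix))$, and define $w^i=(s^i,v^i)$ and $y^i$ by
\begin{gather*}
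s^i(x,t)=G^i(R^i_x(L_ix,t))-\sigma^i(x),\qquad v^i(x,t)=R^i_t(L_ix,t),\\
y^i(t)=R^i(0,t)-R^{e,i}(0).
\end{gather*}
Put also
\[
h^i(x,s)=L_i\big[H^i(\sigma^i(x)+s)-H^i(\sigma^i(x))\big],\qquad K^i=D_sh^i,\qquad \hat\rho_i=L_i\rho_i .
\]
The position is recovered from
\begin{equation}\label{back}
R^i(L_ix,t)=R^{e,i}(L_ix)+y^i(t)+\int_0^x h^i(\xi,s^i(\xi,t))\,d\xi .
\end{equation}
The equations of the strings, the masses and the clamped end become
\begin{gather}
s^i_x=\hat\rho_i v^i_t,\qquad v^i_x=K^i(x,s^i)s^i_t, \label{S}\\
v^i(0,t)=y^i_t,\qquad s^i(0,t)=m_iy^i_{tt}+\kappa(\bL y)^i, \label{M}\\
y^1(t)=-\int_0^1h^1(x,s^1(x,t))\,dx. \label{D}
\end{gather}
Given \eqref{S} and \eqref{M}, the time derivative of \eqref{D} is the condition $v^1(1,t)=0$.

A \emph{trajectory} on $J$ is a solution of \eqref{S}--\eqref{D} with $w^i\in C^{k_i}([0,1]\times J)$ and $y\in C^3(J)$. For a trajectory, \eqref{back} defines functions with $R^i_t=v^i$ and $R^i_x=H^i(\sigma^i+s^i)$ at corresponding points. Hence $R^i\in C^{k_i+1}$, and $R$ solves \eqref{E} with the controls $U^i=R^i(L_i,\cdot)\in C^2$. It is therefore enough to construct trajectories.

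\medskip
\noindent\textbf{Hyperbolicity.}
Equation \eqref{S} reads
\[
w^i_x=B^i(x,w^i)\,w^i_t,\qquad B^i=\begin{pmatrix}0&\hat\rho_iI\\K^i&0\end{pmatrix}\in C^{k_i},
\]
where $K^i$ is symmetric and positive definite. The function $\sigma^i$ is affine and never zero, and we choose a unit vector $\nu$ orthogonal to all its values. For small $s$ and $f=\sigma^i(x)+s$, the vectors $f$, $\nu\times f$, $f\times(\nu\times f)$ are an eigenbasis of $K^i(x,s)$. If $K^iq=cq$, then $(\pm\sqrt{\hat\rho_i/c}\,q,\,q)$ is an eigenvector of $B^i$ with eigenvalue $\pm\sqrt{\hat\rho_ic}$. This proves the following property.
\begin{itemize}
\item[(H)] $B^i$ has three positive and three negative eigenvalues. These and a basis of eigenvectors are $C^1$ functions of $(x,w)$. The map $(s,v)\mapsto v$ is bijective on the span of the three eigenvectors of either sign.
\end{itemize}
The travel time along string $i$ is
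\[
\tau_i=\int_0^1\sqrt{\hat\rho_i\|K^i(x,0)\|}\,dx=\int_0^{L_i}\frac{dx}{\mu_i(x)},
\]
where $\mu_i(x)$ is the slowest wave speed at the equilibrium, so that $\rho_i\mu_i^2$ is the least eigenvalue of $DG^i(R^{e,i}_x)$.

\medskip
\noindent\textbf{Compatibility.}
Consider any equation $w_x=B(x,t,w)w_t$ with $B$ invertible and of class $C^k$. Differentiating $l$ times in $t$ and writing $w_j$ for $\partial_t^jw$ gives
\begin{equation}\label{jet}
\partial_xw_l=B(x,t,w_0)\,w_{l+1}+N_l(x,t,w_0,\dots,w_l),\qquad 0\le l<k,
\end{equation}
where $N_l\in C^{k-l}$ and $N_l(x,t,0)=0$. From a datum $w_{[0]}\in C^k$ at time $t_0$, these relations determine recursively the \emph{formal time derivatives} $w_{[l]}\in C^{k-l}$, $l\le k$. They are small if the datum is small.

A state in $\Hs$ near $(R^e,0)$ thus determines the functions $w^i_{[l]}=(s^i_{[l]},v^i_{[l]})$ for $l\le k_i$, and the mass displacements $y_{[0]}$. Following \eqref{M}, we put
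\begin{equation}\label{formal}
y^i_{[1]}=v^i_{[0]}(0),\qquad m_iy^i_{[l+2]}=s^i_{[l]}(0)-\kappa(\bL y_{[l]})^i\quad(0\le l<k_i).
\end{equation}
This defines $y_{[l]}$ for $l\le3$, and then $y^1_{[4]}$ and $y^1_{[5]}$.

\begin{definition}\label{def:comp}
The state is \emph{compatible} if $R^1(L_1)=0$ and
\begin{equation}\label{comp}
v^1_{[l]}(1)=0\quad(0\le l\le4),\qquad v^i_{[l]}(0)=y^i_{[l+1]}\quad(1\le i\le n,\ 0\le l\le k_i).
\end{equation}
\end{definition}

In words, the time derivatives of the end positions computed from the wave equations agree with those dictated by the clamp and the masses, as far as the regularity of the state allows. This does not depend on the reference equilibrium, and every stretched equilibrium is a compatible state.

\section{Well-posedness in time and in space}\label{sec:wp}

The only result we quote is the semi-global existence theorem of Li and Jin \cite{LJ}, in the form of Wang \cite{W} that allows zero eigenvalues and coefficients depending on $(x,t)$; see also \cite{LY} and \cite[Section~3]{GW}.

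\begin{theorem}[\cite{LJ,W}]\label{thm:classical}
Consider $u_t+A(x,t,u)u_x=F(x,t,u)$ on $[a,b]\times[t_0,t_1]$, for $u$ near $0$, with $F(x,t,0)=0$. Suppose that $F$, the eigenvalues $\lambda_j$ of $A$ and a basis of left eigenvectors $\ell_j$ are real and $C^1$, and that each $\lambda_j$ is positive, negative or identically zero. Call $\xi_j=\ell_j(x,t,u)u$ incoming at $a$ if $\lambda_j>0$, and incoming at $b$ if $\lambda_j<0$. At each end, prescribe the incoming variables in terms of the remaining ones by
\begin{equation}\label{bc}
\xi_{\rm in}=\Gamma(t,\xi_{\rm rest})+\beta(t),
\end{equation}
where $\Gamma$ is a fixed $C^1$ function with $\Gamma(t,0)=0$. Let $u(\cdot,t_0)$ and the functions $\beta$ be small in $C^1$. Assume the corner conditions: \eqref{bc} and its first time derivative hold at $t=t_0$, with $u_t$ computed from the equation. Then there is a unique small $C^1$ solution.
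\end{theorem}

We use two kinds of boundary conditions.
\begin{itemize}
\item An \emph{open end} has $\Gamma=0$, with $\beta$ the affine function for which the corner conditions hold. It is small if the initial datum is small, and it puts no constraint on that datum.
\item A \emph{linear condition} is $Pu=0$, where the constant matrix $P$ is bijective on the span of the incoming right eigenvectors at $u=0$. As $u\mapsto\xi$ is a local diffeomorphism, the finite-dimensional implicit function theorem puts it in the form \eqref{bc} with $\beta=0$.
\end{itemize}
If the hypotheses also hold with time reversed, we can solve on both sides of $t_0$. The two halves join to a $C^1$ solution, since the equation determines $u_t(\cdot,t_0)$.

Higher regularity will come from the following remark on the three times differentiated equation.

\begin{lemma}\label{lem:jet}
Let $B(x,t,w)$ be invertible and of class $C^4$, and let $w_{[0]}\in C^4$. Let $(w_0,\dots,w_3)$ be a $C^1$ solution, on a rectangle, of
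\begin{equation}\label{J}
\begin{gathered}
\partial_tw_l=w_{l+1}\quad(l=0,1,2),\\
\partial_xw_3=B(x,t,w_0)\,\partial_tw_3+N_3(x,t,w_0,\dots,w_3),
\end{gathered}
\end{equation}
with $w_l(\cdot,t_0)=w_{[l]}$. Then $w_0$ is a $C^4$ solution of $w_x=Bw_t$. It is small in $C^4$ if $(w_0,\dots,w_3)$ is small in $C^1$.
\end{lemma}

\begin{proof}
For $l\le2$ we have $w_l=w_{[l]}+\int_{t_0}^tw_{l+1}$, so $\partial_t\partial_xw_l=\partial_xw_{l+1}$. Hence $\partial_xw_0-Bw_1$ is three times differentiable in $t$, and its third derivative is zero by \eqref{J}. Its derivatives of order $0,1,2$ vanish at $t_0$ by the definition of the $w_{[l]}$. So it vanishes identically, and \eqref{jet} holds for $l\le2$. Both first derivatives of $w_l$, $l\le 2$, are now $C^{4-l}$ functions of $(x,t,w_0,\dots,w_{l+1})$ that vanish when the $w_j$ do. This gives in turn $w_0,w_1,w_2\in C^2$, then $w_0,w_1\in C^3$, then $w_0\in C^4$, and smallness is preserved at each stage.
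\end{proof}

In \eqref{J} the unknowns $w_0,w_1,w_2$ have speed zero, and $w_3$ has the principal part of the original equation. For $B=B^1$ or its inverse, the system is therefore covered by Theorem~\ref{thm:classical}.

\begin{proposition}\label{prop:time}
Let $t_0\in J$. Every compatible state close to $(R^e,0)$ in $\Hs$ is the state at time $t_0$ of a small trajectory on $J$.
\end{proposition}

\begin{proof}
\textbf{Step 1 (masses as fields).}
Introduce unknowns $Y(x,t)$, $Z(x,t)$ on all of $[0,1]\times J$, with
\begin{equation}\label{YZ}
Y^i_t=Z^i,\qquad m_iZ^i_t=s^i-\kappa(\bL Y)^i,\qquad (Y,Z)(x,t_0)=(y_{[0]},y_{[1]}).
\end{equation}
With $y=Y(0,\cdot)$, the conditions \eqref{M} reduce to $v^i=Z^i$ at $x=0$.

Replace the equation of the first string by \eqref{J}, with $w_l=(s_l,v_l)$ and $w^1=w_0$. Together with \eqref{YZ} and with \eqref{S} for $i\ge2$, this is a system as in Theorem~\ref{thm:classical} for
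\[
u=(w_0,\dots,w_3,\ w^2,\dots,w^n,\ Y,Z).
\]
By \eqref{YZ}, $Z_t$ is a linear function of $u$, and $m_1\partial_t^3Z^1=s_2-\kappa(\bL Z_t)^1$. Hence $\partial_t^3Z^1=\Lambda u$, where $\Lambda$ is a constant matrix and $\Lambda u$ does not involve $w_3$.

\smallskip
\noindent\textbf{Step 2 (solving).}
We impose
\[
\begin{aligned}
x=0:&\quad v_3=\Lambda u,&& v^i=Z^i\quad(i\ge2),\\
x=1:&\quad v_3=0,&&\text{open ends for }w^2,\dots,w^n.
\end{aligned}
\]
The linear conditions are admissible in both time directions. At $x=1$ this is (H). At $x=0$ there are $3n$ conditions and $3n$ incoming eigenvectors, so it suffices to check injectivity. In a combination $u$ of these eigenvectors, all components of speed zero vanish. If $u$ satisfies the conditions, then $v^i=0$ for $i\ge2$, so $w^i=0$ by (H). Then $v_3=\Lambda u=0$, so $w_3=0$ by (H).

By \eqref{formal} and \eqref{YZ}, the value of $\partial_t^lZ^i(0,t_0)$ computed from the system is $y^i_{[l+1]}$ for $l\le k_i$. The corner conditions are thus \eqref{comp} with $l=3,4$ for the first string and with $l=0,1$ for the others. Theorem~\ref{thm:classical} gives a small $C^1$ solution $u$ on $[0,1]\times J$.

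\smallskip
\noindent\textbf{Step 3 (integrating back).}
By Lemma~\ref{lem:jet}, $w^1$ is a small $C^4$ solution of \eqref{S}. The functions $(v^1-Z^1)(0,\cdot)$ and $v^1(1,\cdot)$ have third derivative zero. Their derivatives of order $0,1,2$ vanish at $t_0$ by \eqref{comp}, so both functions vanish. Thus \eqref{M} holds, and it shows that $y$ is small in $C^3$. Finally, \eqref{D} holds at $t_0$ because $R^1(L_1,t_0)=0$, and it persists because $v^1(1,\cdot)=0$.
\end{proof}

\begin{proposition}\label{prop:side}
Fix a string $i$, an end $x_0\in\{0,1\}$ and a number $\theta>\tau_i$.
\begin{enumerate}
\item[(a)] Every small function in $C^{k_i}(J;\re^6)$ is the trace at $x_0$ of a small $C^{k_i}$ solution of \eqref{S} on $[0,1]\times J$.
\item[(b)] Let $r\ge0$. If two small $C^1$ solutions of \eqref{S} agree at $x_0$ on an interval $|t-t_0|\le r+\theta$ contained in $J$, then they agree for $x\in[0,1]$, $|t-t_0|\le r$.
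\end{enumerate}
\end{proposition}

\begin{proof}
(a) Write the equation as $w_t=(B^i)^{-1}w_x$ and exchange the roles of $x$ and $t$. For $i\ge2$, apply Theorem~\ref{thm:classical} with both ends of $J$ open. For $i=1$, apply it in the same way to the corresponding system \eqref{J}, and use Lemma~\ref{lem:jet}.

(b) We drop the index $i$ and take $x_0=0$; the other end is symmetric. Let $(p,q)$ be the difference of the two solutions, and evaluate $K$ along the first one. Then $p_x=\hat\rho q_t$ and $q_x=Kp_t+O(|p|)$. The density $\eta=\hat\rho|q|^2+p\cdot Kp$ therefore satisfies
\[
\eta_x=\partial_t(2\hat\rho\,q\cdot Kp)+O(\eta),\qquad |2\hat\rho\,q\cdot Kp|\le\sqrt{\hat\rho\|K\|}\;\eta .
\]
For small solutions, $\sqrt{\hat\rho\|K\|}\le\gamma(x):=\sqrt{\hat\rho\|K(x,0)\|}+\theta-\tau$, and $\int_0^1\gamma=\theta$. Let $\mathcal E(x)$ be the integral of $\eta(x,\cdot)$ over $|t-t_0|\le r+\int_x^1\gamma$. The boundary terms in $\mathcal E'$ are nonpositive, so $\mathcal E'\le C\mathcal E$. Since $\mathcal E(0)=0$, we get $\mathcal E=0$, and the claim follows by continuity.
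\end{proof}

\begin{remark}
The initial state and the controls determine a stretched $C^2$ solution of \eqref{E} uniquely. Indeed, the same density satisfies $\eta_t=\partial_x(2p\cdot q)+O(\eta)$, and $q=0$ at $x=1$. Let $d$ be the difference of the mass displacements. By \eqref{M}, the nonnegative quantity
\[
\mathcal F=\sum_i\Big(\int_0^1\eta^i\,dx+m_i|d^i_t|^2\Big)+\kappa\,d\cdot\bL d
\]
satisfies $\mathcal F'\le C\mathcal F$, and it vanishes initially.
\end{remark}

\section{Controllability properties of the network}\label{sec:control}

\begin{theorem}[Local exact controllability]\label{thm:local}
Assume \eqref{smooth}, and that $a_{1j}=1$ for some $j$. Let $R^e$ be a stretched equilibrium and let
\[
T>2\big(\tau_1+\max_{i\ge2}\tau_i\big).
\]
There is a neighborhood $\mathcal U$ of $(R^e,0)$ in $\Hs$ with the following property. For any two compatible states in $\mathcal U$, there are controls $U^2,\dots,U^n\in C^2([0,T];\re^3)$ such that the solution of \eqref{E} starting from the first state reaches the second at time $T$. Moreover, $R^i-R^{e,i}$ belongs to $C^{k_i+1}$ and is small in this space.
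\end{theorem}

\begin{theorem}[Global-local exact controllability]\label{thm:global}
Assume \eqref{smooth}, and that $a_{1j}=1$ for some $j$. Let $R^e_0$ and $R^e_1$ be joined by a path of stretched equilibria that is continuous in $\Hs$. Then $(R^e_0,0)$ and $(R^e_1,0)$ have neighborhoods $\mathcal U_0$ and $\mathcal U_1$ in $\Hs$ such that, for all sufficiently large $T$, every compatible state in $\mathcal U_0$ can be steered to every compatible state in $\mathcal U_1$ in time $T$ by $C^2$ controls.
\end{theorem}

\begin{remark}
The hypothesis $\operatorname{rank}\bL=n-1$ of \cite{LRW} says that the spring graph is connected, which implies ours. The time condition there is $T>2(T_1+\max_iT_i)$ with $T_i\ge L_i/\min\mu_i\ge\tau_i$, which also implies ours. As in \cite[Section~3]{LRW}, each control is the quadratic polynomial dictated by the initial state plus a $C^2$ function that vanishes at $t=0$ with its first two derivatives.
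\end{remark}

\subsection{Proof of the local result}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Relabel the controlled strings so that $a_{12}=1$. Choose $\theta_1>\tau_1$ and $\theta_2>\max_{i\ge2}\tau_i$ with $\Theta:=\theta_1+\theta_2<T/2$, and let $J=[-T,2T]$. The \emph{output} of a trajectory on $J$ is
\[
z=\big(s^1(1,\cdot),\,y^3,\dots,y^n\big)\in C^4(J;\re^3)\times C^3(J;\re^3)^{n-2}.
\]

\smallskip
\noindent\textbf{Step 1 (every small $z$ is the output of a small trajectory).}
Proposition~\ref{prop:side}(a) gives $w^1\in C^4$ with the prescribed $s^1(1,\cdot)$ and with $v^1(1,\cdot)=0$. Define $y^1$ by \eqref{D}. Then $y^1_t=-\int_0^1v^1_x\,dx=v^1(0,\cdot)$, so $y^1\in C^5$. The equation of the first mass in \eqref{M} is equivalent to
\begin{equation}\label{y2}
y^2=y^1+\sum_{j\ge3}a_{1j}(y^1-y^j)+\frac1\kappa\big(m_1y^1_{tt}-s^1(0,\cdot)\big),
\end{equation}
and we take this as the definition of $y^2\in C^3$. For $i\ge2$, define $w^i(0,\cdot)\in C^1$ by \eqref{M} and extend it by Proposition~\ref{prop:side}(a). Then \eqref{S}--\eqref{D} hold, and all these functions are small.

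\smallskip
\noindent\textbf{Step 2 (the output on $|t-t_0|\le\Theta$ determines the state at $t_0$).}
Let $t_0\in[0,T]$, and let two small trajectories have the same output for $|t-t_0|\le\Theta$. Both have $v^1(1,\cdot)=0$, so by Proposition~\ref{prop:side}(b) they have the same $w^1$ for $|t-t_0|\le\theta_2$. On this interval they have the same $y^1$ by \eqref{D}, the same $y^2$ by \eqref{y2}, and the same traces $w^i(0,\cdot)$ by \eqref{M}. By Proposition~\ref{prop:side}(b), they have the same $w^i(\cdot,t_0)$ for $i\ge2$ as well. By \eqref{back}, their states at $t_0$ coincide.

\smallskip
\noindent\textbf{Step 3 (cut-off).}
Proposition~\ref{prop:time} gives two small trajectories on $J$, one in the initial state at time $0$ and one in the final state at time $T$. Let $z_0$ and $z_T$ be their outputs. Fix a smooth function $\chi$ with $\chi=1$ for $t\le\Theta$ and $\chi=0$ for $t\ge T-\Theta$. By Step~1,
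\[
z=\chi z_0+(1-\chi)z_T
\]
is the output of a small trajectory. By Step~2, this trajectory is in the initial state at time $0$ and in the final state at time $T$. Formula \eqref{back} gives the solution and the controls.
\end{proof}

\subsection{Proof of the global-local result}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Theorem~\ref{thm:local} assigns an open neighborhood to each equilibrium on the path. Let $\mathcal U_0$ and $\mathcal U_1$ be those of the endpoints. By compactness, there is a finite chain of equilibria from $R^e_0$ to $R^e_1$ in which any two consecutive members lie in a common such neighborhood. Steer the initial state to $(R^e_0,0)$, then along the chain, and then to the final state. The pieces join to a $C^2$ solution, because the state determines all second derivatives. The total time does not depend on the two states, and any longer time is obtained by resting at an equilibrium.
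\end{proof}

\subsection{Necessity of the compatibility conditions}\label{sec:nec}

The next result shows that Theorem~\ref{thm:local} cannot be extended to rougher or incompatible states within the class of small solutions.

\begin{proposition}\label{prop:nec}
Assume \eqref{smooth}. For each $T>0$ there is $\varepsilon>0$ with the following property. Let $R$ be a $C^2$ solution of \eqref{E} on $[0,T]$ within distance $\varepsilon$ of $R^e$ in $C^2$. If its state at time $0$ or at time $T$ is $(R^e,0)$, then all its states belong to $\Hs$ and are compatible.
\end{proposition}

\begin{proof}
Repeat the proof of Proposition~\ref{prop:time} on $J=[0,T]$ for the state $(R^e,0)$, with one change. At $x=1$, for the strings $i\ge2$, let $\beta$ be the incoming variables of the given solution. These are small in $C^1$ and satisfy the corner conditions, so we again obtain a small trajectory.

Complete the given solution by the fields $Y,Z$ of \eqref{YZ}. Both solutions then satisfy \eqref{S} and \eqref{YZ} with the same initial data and the same boundary conditions: $v^i=Z^i$ at $x=0$, and $v^1=0$ together with the prescribed incoming variables at $x=1$. By Theorem~\ref{thm:classical} they coincide. Along a trajectory the formal time derivatives are the actual ones, so \eqref{M} and \eqref{D} show that every state is compatible.
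\end{proof}

\begin{example}
The conditions listed in \cite{LRW} stop at order two at the clamped end. Let $\zeta$ be smooth, equal to $0$ near $x=0$ and to $1$ near $x=L_1$. For $q\in\re^3\setminus\{0\}$ consider the state
\[
R=R^e,\qquad R^1_t=(x-L_1)^2\zeta(x)\,q,\qquad R^i_t=0\quad(i\ge2).
\]
It tends to $(R^e,0)$ in $\Hs$ as $q\to0$. It equals the equilibrium near the junction, and $R^1=R^1_t=R^1_{tt}=0$ at $x=L_1$. However, the wave equation gives
\[
\rho_1R^1_{ttt}(L_1)=2\,DG^1(R^{e,1}_x(L_1))\,q\ne0 .
\]
The state is not compatible, so by Proposition~\ref{prop:nec} no small solution steers it to the equilibrium.
\end{example}

\section{Conclusion}

For potentials satisfying \eqref{smooth} and compatible states near a stretched equilibrium, exact controllability of the star follows from the classical $C^1$ theory and a cut-off. The gap of three derivatives appears in both halves of the proof. In Proposition~\ref{prop:time}, the condition $v^1=Z^1$ can be differentiated three times before a derivative of another string's stress enters. In \eqref{y2} and \eqref{M}, a position $y^1\in C^5$ yields a position $y^2\in C^3$ and then stresses of class $C^1$. The spring graph matters only through the one spring used in \eqref{y2}. If the first mass has no spring, the controls do not act on the first string at all.

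\end{document}
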